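# The Minimax Price of Corruption in Low-Variance Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the regret of linear bandits when the noise has total variance $V$ and an adversary perturbs the loss vector by a total Euclidean amount $C$. On a $d$-dimensional ball, the best-of-three-worlds algorithm of Ito and Takemura (2023) guarantees $\tilde O(d+d\sqrt{V+C})$. We show that the minimax rate on an off-center ball is
$$d+d\sqrt V+\min\left\{(dC)^{2/3}+d^{5/6}(CV)^{1/3},\ d\sqrt C\right\}.$$
For $C\le d^2$, this rate is attainable on every action set if $C$ and $V$ are known. In particular, the familiar additive $O(C)$ cost of corruption is impossible at low variance: without noise, $d$ units of corruption raise the regret from order $d$ to order $d^{4/3}$. For affine losses, the mixed term disappears, and a clipped version of SCRiBLe attains the resulting rate on the ball without knowing $C$ or $V$. We also show that the additive term in the first-order bound of Ito and Takemura must be enlarged by a factor of $d$.

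## 1 Introduction

In a linear bandit problem, a player repeatedly selects an action $a_t\in\mathcal A\subseteq\mathbb R^d$ and sees only its loss $f_t(a_t)=\langle\ell_t,a_t\rangle+\varepsilon_t(a_t)$. The regret is
$$R_T=\max_{a\in\mathcal A}\mathbf E\sum_{t=1}^T\big(f_t(a_t)-f_t(a)\big).$$
If $\ell_t=\ell^*$ throughout and there is no noise, then $d$ observations suffice and $R_T=O(d)$. We study two departures from this case: *noise*, measured by its total variance $V$, and *corruption*, measured by $C=\sum_t\|\ell_t-\ell^*\|_2$.

Without corruption, regret $\tilde O(d+d\sqrt V)$ is attainable (Zhao et al., 2023). Here and below, a tilde hides logarithms of $d$ and $T$. When the noise level is treated as a constant, corruption costs only an additive $O(C)$ (Lee et al., 2021). Best-of-three-worlds algorithms typically achieve $O(R_0+\sqrt{R_0C})$, where $R_0$ is their bound without corruption (Zimmert and Seldin, 2021; Dann et al., 2023).

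Ito and Takemura (2023, Theorem 3) combined the two kinds of adaptivity. Given a $\vartheta$-self-concordant barrier for the convex hull of $\mathcal A$, their algorithm satisfies
$$R_T=O\left(d\sqrt{\vartheta(C+V)\log T}+d\vartheta\log T\right).\tag{1}$$
On a ball we have $\vartheta=O(1)$, so without noise (1) becomes $\tilde O(d+d\sqrt C)$. The typical form would instead be $\tilde O(d+\sqrt{dC})$. Correspondingly, their additive guarantee has the form $\tilde O(d^2+C)$ rather than $\tilde O(d+C)$. The aim of this paper is to determine how much of this discrepancy is necessary.

### 1.1 Contribution of this work

Define
$$\Gamma=\left(d^2C\,(C+\sqrt d\,V)\right)^{1/3},\qquad \Psi=d+d\sqrt V+\min\{\Gamma,\ d\sqrt C\}.$$
Note that $\Gamma$ is of order $(dC)^{2/3}+d^{5/6}(CV)^{1/3}$.

**Theorem 1 (informal).** *There is a ball on which the minimax regret is $\tilde\Theta(\Psi)$ for all $C$ and $V$, once $T$ is large enough. For $C\le d^2$, regret $\tilde O(\Psi)$ is attainable on every action set. If each realized loss function is affine, the minimax regret on the ball is $\tilde\Theta(d+d\sqrt V+\min\{(dC)^{2/3},d\sqrt C\})$.*

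Without noise, the rate is therefore $d$ for $C\le\sqrt d$, then $(dC)^{2/3}$ up to $C=d^2$, and $d\sqrt C$ afterwards. On this ball, (1) can be improved by a power of $d$ exactly when
$$1\ll C\ll d^2\quad\text{and}\quad V\ll\min\{C,\sqrt{dC}\},$$
where $\ll$ denotes separation by a power of $d$. Table 1 compares our bounds with existing ones.

*Table 1: Regret bounds under corruption. Logarithms of $d$ and $T$ are omitted.*

| Result | Setting | Regret |
|---|---|---|
| Lee et al. (2021) | finite set, gap $\Delta_{\min}$ | $d\log\lvert\mathcal A\rvert/\Delta_{\min}+C$ |
| Liu et al. (2024) | nonlinear corruption, known $C$ | $d\sqrt T+\sqrt d\,C$ |
| Ito and Takemura (2023) | any set | $d\vartheta+d\sqrt{\vartheta(V+C)}$ |
| **Theorem 2** | lower bound on a ball | $\Psi$ |
| **Theorem 3** | any set, known $C$ and $V$ | $\Psi+C$ |
| **Theorem 4** | ball, affine losses | $d+d\sqrt V+\min\{(dC)^{2/3},d\sqrt C\}$ |

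The lower-bound argument has two further consequences. First, a guarantee $R_T\le R_0+\lambda C$ with $\lambda\ge1$ requires $R_0=\Omega(d^2/\lambda^2)$, so the term $d^2$ in $\tilde O(d^2+C)$ is necessary (Corollary 1). Second, the first-order bound in the arXiv version of Ito and Takemura (2023) needs a correction (Proposition 1).

The lower bound uses two constructions. In the first, the adversary spreads its budget over $n$ rounds to imitate noise of amplitude $C/n$. This causes regret of order $\min\{n,dC/\sqrt n\}$, which explains the exponent $2/3$. In the second, the noise moves all information about $\ell^*$ into rare spikes, and the corruption masks them with further spikes of the same height.

The main difficulty is to show that no attack does better. Sample means suffer from the variance of large corruptions, which gives $d\sqrt C$. A robust mean removes this variance, but bounding its bias one coordinate at a time gives $\sqrt d\,C$. Both exceed $(dC)^{2/3}$ when $\sqrt d<C<d^2$. We show that, because the corruption is linear, the possible *bias vectors* of a suitable robust mean form a set of small metric entropy. The bias can then be estimated from noisy sample means and subtracted.

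### 1.2 Limitation of this work and future work

The algorithm for general action sets needs to know $C$ and $V$, and it searches over a set whose size may be exponential in $\sqrt C$. The efficient algorithm needs neither parameter, but it assumes a convex action set and affine losses. We do not know whether one algorithm can have both sets of advantages.

We also do not address optimal logarithmic factors or gap-dependent rates. Our entropy bound relies on corruption being measured in the Euclidean norm, as it is in (1).

## 2 Preliminary

### 2.1 Problem setup

Let $d\ge2$ and $T\ge3$, and put $L=\log(dT)$. All norms are Euclidean, $B$ is the unit ball, and $\lesssim$ hides absolute constants. We write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$.

The action set $\mathcal A\subseteq B$ is compact. The environment fixes $\ell^*\in B$. In round $t$, knowing the past, it selects $\ell_t=\ell^*+c_t\in B$ and the distribution of a random function $\varepsilon_t$. The loss function $f_t=\langle\ell_t,\cdot\rangle+\varepsilon_t$ takes values in $[-1,1]$. The player selects $a_t$ without seeing $f_t$.

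Let $\mathbf E_t$ denote expectation given the past and the environment's selection. The class $\mathcal E(C,V)$ consists of the environments that surely satisfy
$$\mathbf E_t\varepsilon_t(a)=0\ \text{ for all }a,\qquad \sum_t\|c_t\|\le C,\qquad \sum_t\sigma_t^2\le V,$$
where $\sigma_t^2=\sup_a\mathbf E_t\varepsilon_t(a)^2$. We denote by $a^*$ a minimizer of $\langle\ell^*,\cdot\rangle$ over $\mathcal A$.

An environment has *affine losses* if every realization of $f_t$ is affine. Noiseless environments and environments with action-independent additive noise are examples.

### 2.2 Probabilistic tools

We use four standard results.

**Van Trees inequality** (Gill and Levit, 1995). Let $\theta\in\mathbb R^k$ have a continuously differentiable density $P$ on a cube, vanishing on its boundary. Suppose the likelihood $p(X\mid\theta)$ is absolutely continuous in each coordinate of $\theta$ and has mean-zero score. Then every estimator satisfies
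$$\mathbf E\|\hat\theta(X)-\theta\|^2\ge\frac{k^2}{\mathbf E\|\nabla\log P(\theta)\|^2+\mathbf E\|\nabla_\theta\log p(X\mid\theta)\|^2}.$$

**Log-concave concentration** (Wainwright, 2019, Theorem 3.16). If $-\log P-\frac\lambda2\|\cdot\|^2$ is convex and $\theta\sim P$, then
$$\Pr\big[|\langle b,\theta-\mathbf E\theta\rangle|>x\big]\le2\exp\big(-\lambda x^2/(4\|b\|^2)\big).$$

**Bernstein's inequality** (Pinelis, 1994, Theorem 3.4). Let $\xi_t$ be martingale differences in a Euclidean space, with $\|\xi_t\|\le b$ and $\sum_t\mathbf E_t\|\xi_t\|^2\le H$. Then $\|\sum_t\xi_t\|\lesssim\sqrt{Hx}+bx$ with probability at least $1-2e^{-x}$.

**Gaussian width** (Vershynin, 2018, Chapter 7). Let $\mathrm{gw}(S)=\mathbf E\sup_{x\in S}\langle\xi,x\rangle$ for a standard Gaussian vector $\xi$. The width is additive under Minkowski sums and unchanged by taking convex hulls. The Sudakov–Fernique inequality states that increasing the $L_2$ increments of a centered Gaussian process cannot decrease its expected supremum. Sudakov's minoration states that any $\epsilon$-separated subset of $S$ has log-cardinality $O(\mathrm{gw}(S)^2/\epsilon^2)$.

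### 2.3 Follow the regularized leader

Let $\mathcal A$ be a convex body with a $\vartheta$-self-concordant barrier $\psi$, where $\vartheta\ge1$. Normalize $\psi$ to have minimum $0$, attained at $x_0$. For nondecreasing $\beta_t>0$, define
$$x_t=\arg\min_x\Big\{\Big\langle m_t+\sum_{i<t}\hat\ell_i,x\Big\rangle+\beta_t\psi(x)\Big\},\qquad H_t=\nabla^2\psi(x_t).\tag{2}$$
Lemmas 1–4 of Ito and Takemura (2023) give two facts. First, $x_t+H_t^{-1/2}B\subseteq\mathcal A$. Second, if $\|H_t^{-1/2}(\hat\ell_t-m_t)\|\le\beta_t/3$ for all $t$, then for $a\in\mathcal A$ and $x^*=(1-1/T)a+x_0/T$,
$$\sum_t\langle\hat\ell_t,x_t-x^*\rangle\le\sum_t\frac{2}{\beta_t}\|H_t^{-1/2}(\hat\ell_t-m_t)\|^2+\beta_{T+1}\vartheta\log T.\tag{3}$$

## 3 Environments and algorithms

### 3.1 Hard environments

Following an idea of Shamir (2015), we use an off-center ball:
$$\mathcal A_\circ=\{(3e_1+v)/4:v\in B\},\qquad v(a)=4a-3e_1.$$
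Every action has $\langle e_1,a\rangle\in[1/2,1]$, so the player cannot avoid a perturbation along $e_1$.

Put $d'=d-1$, and let $q(z)=\cos^2(\pi z/2)$ be a density on $[-1,1]$. Draw $\theta\in\mathbb R^{d'}$ so that the coordinates of $\sqrt{d'}\,\theta$ are independent with density $q$. Call this prior $P_1$. For a scale $\gamma\in(0,1]$, set
$$w=(1,\theta),\qquad \ell^*=-\gamma w/4,\qquad g(a)=\|w\|-\langle w,v(a)\rangle\in[0,3].$$
Then $\langle\ell^*,a-a^*\rangle=\gamma g(a)/16$. The map $\theta\mapsto\langle\ell^*,a\rangle$ is affine, with gradient of norm at most $\gamma/16$. Both constructions below act for $n$ rounds and use $f_t=\langle\ell^*,\cdot\rangle$ afterwards.

**Dense perturbation.** Given $n$ and $0<M\le1/2$, let $\gamma=\min\{1,dM/\sqrt n\}$ and
$$f_t(a)=\langle\ell^*+MZ_te_1,a\rangle,$$
where the $Z_t$ are independent with density $q$. The perturbation can be counted either as corruption of at most $nM$ or as noise of total variance at most $nM^2$.

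**Sparse perturbation.** Given $d\ge8$, $0<N\le d^2$ and $0<M\le1/4$, let
$$n=d^3,\qquad p=N/n,\qquad \gamma=dM\sqrt N/n,\qquad \kappa=\gamma\sqrt{(\log d)/d'}.$$
Since $N^{3/2}\le n$, these values satisfy
$$p^2\le\sqrt N/n\le\kappa/M\le1/8.\tag{4}$$
Let $Z_t$ be independent variables, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Set $c_t=MZ_te_1$, unless more than $10^4N$ of $Z_1,\dots,Z_t$ are nonzero, in which case set $c_t=0$.

The noise is built around a vector $\bar\ell_t$ defined below. Write $x_t(a)=\langle\ell^*-\bar\ell_t,a\rangle$ and $h(a)=M\langle e_1,a\rangle$. Using fresh randomness, draw $S_t(a)\in\{0,\pm1\}$ and set
$$\Pr[S_t(a)=\pm1]=\frac{2\kappa\pm[x_t(a)]_\kappa}{2h(a)},\qquad \varepsilon_t(a)=h(a)S_t(a)-[x_t(a)]_\kappa.$$
Let $Y_t=S_t(a_t)+Z_t$. The vector $\bar\ell_t$ is the mean of $\ell^*$ under the density
$$P_t(\theta)\propto P_1(\theta)\prod_{i<t}\mathbf 1\{|x_i(a_i)|\le\kappa\}\,\Pr[Y_i\mid a_i,x_i(a_i)],\tag{5}$$
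where $x_i(a_i)$ is regarded as a function of $\theta$. Thus $\bar\ell_t$ depends only on $(a_i,Y_i)_{i<t}$.

### 3.2 Algorithm 1: elimination with bias correction

We may assume $C\ge1$, since this changes $\Psi+C$ by at most a constant factor. Let $K$ be a sufficiently large absolute constant and let $s=2d$. The algorithm runs in phases $r=0,1,\dots$, starting from $\mathcal A_0=\mathcal A$. Phase $r$ has length $n=2^r\lceil K(L\Psi+C)\rceil$, and the last phase is cut off at time $T$. Within a phase, we number the rounds $1,\dots,n$.

**Sampling.** Choose $b_1,\dots,b_s\in\mathcal A_r$, with repetitions allowed, to maximize the determinant of $\Lambda=\sum_jb_jb_j^\top$ on the span of $\mathcal A_r$. In each round, draw $j_t$ uniformly from $\{1,\dots,s\}$, play $b_{j_t}$, and observe the loss $y_t$.

If $\Gamma\ge d\sqrt C$, let $\hat\mu_j$ be the sample mean for index $j$ and go to the elimination step. Otherwise, set
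$$\tau=\max\{d^{-1/2},\ \Gamma^2/(d^2C)\}\le1$$
and perform the next two steps.

**Circular mean.** Let $U_j$ be the number closest to the sample median for index $j$ such that $e^{\mathrm iU_j/\tau}$ has the same argument as $\sum_{t:j_t=j}e^{\mathrm iy_t/\tau}$. Undefined cases are resolved arbitrarily.

**Bias correction.** For a sequence $c=(c_t)_{t\le n}$ with $\sum_t\|c_t\|\le C$, define $\phi(c)\in\mathbb R^s$ by
$$\phi_j(c)=\tau\arg\Big(\frac1n\sum_te^{\mathrm i\langle c_t,b_j\rangle/\tau}\Big)-\frac1n\sum_t\langle c_t,b_j\rangle.$$
Let $\mathcal B$ be the set of all such vectors. Before sampling, fix the net $\mathcal N\subseteq\mathcal B$ given by Lemma 4 with $k=\sqrt C$. Then compute
$$W_j=\frac sn\sum_{t:j_t=j}(U_j-y_t),\qquad \hat\phi\in\arg\min_{\phi\in\mathcal N}\|W-\phi\|,\qquad \hat\mu=U-\hat\phi.$$

**Elimination.** Put $\hat f(a)=\sum_j(a^\top\Lambda^{-1}b_j)\hat\mu_j$ and
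$$\mathcal A_{r+1}=\Big\{a\in\mathcal A_r:\hat f(a)\le\min_{\mathcal A_r}\hat f+2^{1-r}\Big\}.$$

### 3.3 Algorithm 2: clipped SCRiBLe

This algorithm is for convex bodies. It modifies the optimistic SCRiBLe scheme used by Ito and Takemura by clipping the residual at a level tied to the learning rate.

Start from $m_1=0$ and $G_0=0$. In round $t$, set
$$\beta_t=6d+d\sqrt{G_{t-1}/(\vartheta\log T)},\qquad \tau_t=\sqrt{\beta_t}/d.$$
Compute $x_t$ by (2), draw $u_t$ uniformly from the unit sphere, and play $a_t=x_t+H_t^{-1/2}u_t$. Let $\delta_t=f_t(a_t)-\langle m_t,a_t\rangle$ and $\bar\delta_t=[\delta_t]_{\tau_t}$. Update
$$\hat\ell_t=m_t+d\,\bar\delta_tH_t^{1/2}u_t,\qquad m_{t+1}=\mathrm{Proj}_B(m_t+\bar\delta_ta_t),\qquad G_t=G_{t-1}+\delta_t\bar\delta_t.$$

## 4 Analysis

### 4.1 Regret bounds

**Theorem 2 (Lower bound).** *Let $C,V\ge0$ and $T\ge4(d^3+C+V)$. For every algorithm on $\mathcal A_\circ$, even one that knows $C$ and $V$, some environment in $\mathcal E(C,V)$ has*
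$$R_T\gtrsim\Psi/(\log d)^{1/6}.$$
*Moreover, some environment in $\mathcal E(C,V)$ with affine losses has*
$$R_T\gtrsim d+d\sqrt V+\min\{(dC)^{2/3},d\sqrt C\}.\tag{6}$$
*In both cases, the sequence $(\ell_t)$ is fixed before the game.*

The bounds carry over to finite action sets, because replacing $\mathcal A_\circ$ by a sufficiently fine net changes the comparator's loss arbitrarily little.

**Theorem 3 (General action sets).** *For every compact $\mathcal A\subseteq B$ and every environment in $\mathcal E(C,V)$, Algorithm 1 satisfies $R_T\lesssim(\Psi+C)\log^2(dT)$.*

If $C\le d^2$, then $C\le\Psi$, so Theorem 3 matches Theorem 2. If $C\ge d^2$, then $\Psi$ is of order $d\sqrt{C+V}$, which (1) attains on the ball up to logarithms.

**Theorem 4 (Affine losses).** *Let $\mathcal A\subseteq B$ be a convex body, and put $A=d\sqrt{\vartheta\log T}$. For all $C,V$ and every environment in $\mathcal E(C,V)$ with affine losses, Algorithm 2 satisfies*
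$$R_T\lesssim d\vartheta\log T+A\sqrt V+\min\{(AC)^{2/3},A\sqrt C\}.$$

**Corollary 1.** *Let $T\ge8d^3$ and $\lambda\ge1$. If an algorithm on $\mathcal A_\circ$ guarantees $R_T\le R_0+\lambda C$ on $\mathcal E(C,0)$ for every $C$, then $R_0\gtrsim d^2/\lambda^2$.*

*Proof.* Apply (6) with $C=\alpha d^2/\lambda^3$ for a small absolute constant $\alpha$. Then $(dC)^{2/3}=\alpha^{2/3}d^2/\lambda^2$, whereas $\lambda C=\alpha d^2/\lambda^2$. ∎

**Proposition 1.** *For every algorithm on $\mathcal A_\circ$, there are i.i.d. losses $f_t:\mathcal A_\circ\to\{0,1\}$ with mean $\langle\ell,a\rangle+\xi$, where $\ell\in B$, such that the best action has loss zero and*
$$R_T\gtrsim d^2\log(1+T/d^2).$$

**Remark 1.** The model of Ito and Takemura permits the offset $\xi$. For nonnegative losses, their Theorem 2 states the bound $O(d\sqrt{\vartheta L^*\log T}+d\vartheta\log T)$, where $L^*$ is the loss of the best action. Proposition 1 with $T=d^3$ rules out this bound for every algorithm. Solving the last inequality in their proof yields the additive term $d^2\vartheta\log T$ instead. This corrected term is optimal on the ball for $T\ge d^3$. The bound (1) is unaffected.

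### 4.2 Proofs from the main lemmas

The lemmas below, Proposition 1 and Theorem 4 are proved in the appendix.

**Lemma 1.** *Let $\theta\sim P_1$. Suppose that each observation before round $t$, conditionally on the past and the action, has Fisher information about $\theta$ with trace at most $J$. Then*
$$\mathbf E\,g(a_t)\ge\frac{d'^2}{32(\pi^2d'^2+tJ)}.$$
*In particular, $\mathbf E\,g(a_t)\ge1/450$ if $tJ\le d^2$.*

**Lemma 2.** *For every algorithm on $\mathcal A_\circ$ and $T\ge d$, some environment in $\mathcal E(0,0)$ has $R_T\ge d/32$. For $n\le T$, the dense perturbation causes average regret $\gtrsim\min\{n,dM\sqrt n\}$ against $a^*$.*

**Lemma 3.** *The sparse perturbation belongs to $\mathcal E(10^4MN,\ 3M^2\sqrt{dN\log d})$. For $T\ge d^3$, it causes average regret $\gtrsim dM\sqrt N$ against $a^*$.*

**Proof of Theorem 2.** An average lower bound also holds for some fixed value of $\theta$ and of the corruption sequence. It therefore suffices to choose parameters.

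For $V\ge1$, use the dense perturbation as noise, with $n=\lceil\max\{d\sqrt V,4V\}\rceil$ and $M=\sqrt{V/n}$. This gives regret $\gtrsim d\sqrt V$.

For $C\ge1$, use it as corruption, with $n=\lceil\max\{(dC)^{2/3},2C\}\rceil$ and $M=C/n$. This gives regret $\gtrsim dC/\sqrt n\gtrsim\min\{(dC)^{2/3},d\sqrt C\}$.

If $V<1$ or $C<1$, the corresponding term is at most $d$, which the first part of Lemma 2 covers. This proves (6). For $d<8$ or $CV=0$, it also proves the first claim.

In the remaining case, set
$$M=\min\Big\{\frac14,\Big(\frac{V^2}{dC\log d}\Big)^{1/3}\Big\},\qquad N=\frac{C}{10^4M}.$$
These values respect both budgets in Lemma 3. If $N\le d^2$, that lemma gives
$$R_T\gtrsim d\sqrt{MC}\gtrsim\min\big\{d\sqrt C,\ d^{5/6}(CV)^{1/3}(\log d)^{-1/6}\big\}.$$
If $N>d^2$, then $M<C/d^2$. Hence
$$d\sqrt{MC}\le\min\{C,d\sqrt C\}\le\min\{(dC)^{2/3},d\sqrt C\},$$
and (6) gives the same conclusion. Combining this with (6) proves the first claim. ∎

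The upper bound rests on the next two lemmas, which concern one complete phase of Algorithm 1.

**Lemma 4.** *Suppose $\Gamma<d\sqrt C$. For every $k\ge1$, there is $\mathcal N\subseteq\mathcal B$ with $|\mathcal N|\le e^k$ such that each point of $\mathcal B$ is within distance $O(LC\sqrt{d/k}/n)$ of $\mathcal N$.*

**Lemma 5.** *Let $\bar\mu_j=\frac1n\sum_t\langle\ell_t,b_j\rangle$. With probability at least $1-T^{-2}$, we have $\|\hat\mu-\bar\mu\|\lesssim L\Psi/n$. The implicit constant does not depend on $K$.*

**Proof of Theorem 3.** Let $d_r$ be the dimension of the span of $\mathcal A_r$. For $a\in\mathcal A_r$, put $\lambda=a^\top\Lambda^{-1}a$. Replacing $b_j$ by $a$ multiplies $\det\Lambda$ by
$$(1-b_j^\top\Lambda^{-1}b_j)(1+\lambda)+(a^\top\Lambda^{-1}b_j)^2,$$
which is at most $1$ by maximality. Summing over $j$ gives $(s-d_r)(1+\lambda)+\lambda\le s$, so $\lambda\le1$.

Thus $a=\sum_j(a^\top\Lambda^{-1}b_j)b_j$, with a coefficient vector of norm at most $1$. On the event of Lemma 5, for large $K$,
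$$|\hat f(a)-\langle\ell^*,a\rangle|\le\|\hat\mu-\bar\mu\|+C/n\le2^{-r}.$$
With probability at least $1-1/T$, this holds in every complete phase. In that case $a^*$ is never eliminated, and every action in $\mathcal A_{r+1}$ has gap at most $2^{2-r}$.

Each of the $O(\log T)$ phases then contributes $O(L\Psi+C)$ to $\sum_t\langle\ell^*,a_t-a^*\rangle$. Passing from $\ell^*$ to $(\ell_t)$ adds at most $2C$ against any comparator, and the failure event adds $O(1)$. ∎

## Appendix A: Related Work

**Adversarial corruption.** The cost of corruption is $\tilde\Theta(dC)$ when the adversary sees the current action (He et al., 2022), and Kim et al. (2026) give variance-dependent bounds in that model. For nonlinear corruption chosen before the action, the cost is $\tilde\Theta(\sqrt d\,C)$ (Liu et al., 2024). These lower bounds use adversaries stronger than ours.

For corruption of the loss vector, Zhao and Tan (2026) show that the coefficient of $\sqrt C$ cannot be bounded in terms of the instance-optimal constant alone. They also prove an $\Omega(C^{2/3})$ bound on a planar instance when $C$ is of order $\sqrt T$. That is a different phenomenon from ours, which concerns $C\le d^2$ in growing dimension.

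**Variance-dependent bounds.** The terms $d+d\sqrt V$ are not new (Zhao et al., 2023; He and Gu, 2025). Second-order adversarial bounds give a leading term $\tilde O(d\sqrt C)$ without the factor $\vartheta$ (Ito et al., 2020). Lumbreras and Tomamichel (2024) obtain polylogarithmic regret when the noise vanishes at the optimal action, which is the kind of noise used in Proposition 1.

**Techniques.** The dense perturbation is a rescaled form of Shamir's (2015) idea of imitating noise by a random loss vector. Placing a mean in rare large values is standard for heavy-tailed lower bounds (Bubeck et al., 2013).

Algorithm 1 uses randomized phased elimination, as in Liu et al. (2024), and the spanner argument of Bhaskara et al. (2023). Estimating a location through a characteristic function is also well established (e.g., Jin and Cai, 2007). Algorithm 2 builds on Abernethy et al. (2008), Ito and Takemura (2023), the Huber loss, and the smoothing identity of Flaxman et al. (2005).

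To our knowledge, the rate $\Psi$, the masked-spike construction and the entropy-based bias correction are new.

## Appendix B: Proofs of Lemmas 1 and 2 and Proposition 1

**Proof of Lemma 1.** Let $u=w/\|w\|$. Since $\|w\|\ge1$ and $\|v(a)\|\le1$,
$$g(a)\ge1-\langle u,v(a)\rangle\ge\tfrac12\|u-v(a)\|^2.\tag{7}$$
The map $v\mapsto(v_2,\dots,v_d)/\max\{v_1,2^{-1/2}\}$ is $4$-Lipschitz on $B$. It sends $u$ to $\theta$, because $\|w\|\le\sqrt2$. Applying it to $v(a_t)$ gives an estimator $\hat\theta$ with $\|\hat\theta-\theta\|^2\le32g(a_t)$.

We have $\int(q')^2/q=\pi^2$, so the information of the prior has trace $\pi^2d'^2$. The player's action probabilities do not depend on $\theta$, and the scores of successive observations are martingale differences. The information of the history therefore has trace at most $tJ$. The van Trees inequality gives the claim, and the last statement follows from $d\le2d'$. ∎

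**Proof of Lemma 2.** For the first claim, let $\ell^*=-u$ with $u$ uniform on the unit sphere. Let $\Pi_t$ project onto the span of $a_1,\dots,a_{t-1}$. Given the history, $\Pi_tu$ is known and $(I-\Pi_t)u$ is rotationally symmetric in the orthogonal complement.

For $t\le d$, the $t$-th observation therefore reveals, in expectation, at most a fraction $1/(d-t+1)$ of $\|(I-\Pi_t)u\|^2$. By induction, $\mathbf E\|\Pi_tu\|^2\le(t-1)/d$. For $t\le\lceil d/4\rceil$, it follows that $\mathbf E\langle u,v(a_t)\rangle\le\mathbf E\|\Pi_tu\|\le1/2$. The gap $(1-\langle u,v(a_t)\rangle)/4$ thus has mean at least $1/8$ in each of these rounds.

For the dense perturbation, each observation has information of trace at most
$$\frac{\pi^2(\gamma/16)^2}{(M/2)^2}\le\frac{\gamma^2}{M^2}\le\frac{d^2}{n}.$$
Lemma 1 gives $\mathbf E\,g(a_t)\ge1/450$ for $t\le n$. The perturbation contributes nothing to the average regret, since $Z_t$ is centered and independent of $(a_t,a^*)$. Later rounds contribute nonnegative regret. The total is $\gtrsim\gamma n=\min\{n,dM\sqrt n\}$. ∎

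**Proof of Proposition 1.** Draw $\theta\sim P_1$, and let $f_t(a)$ be Bernoulli with mean
$$\frac{g(a)}6=\frac{\|w\|+3}{6}-\frac23\langle w,a\rangle\le\frac12.$$
The loss vector $-2w/3$ lies in $B$, and the best action has loss zero.

The gradient $\nabla_\theta g(a)$ consists of the last $d'$ coordinates of $u-v(a)$. By (7), its squared norm is at most $2g(a)$. The information per round thus has trace at most $(2g/36)/(g/12)<1$. Summing Lemma 1 over $t$ with $J=1$ proves the claim on average, and hence for some $\theta$. ∎

## Appendix C: Proof of Lemma 3

**Validity.** We have $h(a)\in[M/2,M]$. By (4), $\Pr[S_t(a)\ne0]=2\kappa/h(a)\le1/2$. The noise is centered and has variance at most $2\kappa M$. Its total variance is therefore at most $2n\kappa M\le3M^2\sqrt{dN\log d}$.

The corruption is at most $10^4MN$ by construction. Also, $\|\ell_t\|\le1$ and $|f_t|\le\sqrt2/4+2M+\kappa<1$.

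The density (5) is always well defined. Indeed, each new factor is positive on a neighborhood of the mean of the preceding density, and that mean lies in the interior of its convex support.

**An idealized game.** Suppose that the player is instead always shown
$$\langle\bar\ell_t,a_t\rangle+h(a_t)Y_t.$$
This equals $f_t(a_t)$ as long as $|x_t(a_t)|\le\kappa$ and the limit on nonzero $Z_t$ has not been exceeded. Observing it is equivalent to observing $Y_t$.

Write $h=h(a_t)$ and $x=[x_t(a_t)]_\kappa$. The probability of $Y_t=0$ does not depend on $x$, and
$$\Pr[Y_t=\pm1]=(1-p)\frac{2\kappa\pm x}{2h}+\frac p2\Big(1-\frac{2\kappa}h\Big)\ge\frac p4,$$
$$\Pr[Y_t=\pm2]=\frac{p(2\kappa\pm x)}{4h}\ge\frac{p\kappa}{4h}.$$
By (4), the Fisher information about $x$ is at most
$$\frac2{h^2p}+\frac p{2h\kappa}\le\frac9{M^2p}.$$
Since $x$ is $(\gamma/16)$-Lipschitz in $\theta$, the information about $\theta$ has trace at most $\gamma^2/(M^2p)=d^2/n$. Lemma 1 gives $\mathbf E\,g(a_t)\ge1/450$ for $t\le n$ in the idealized game.

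**Coupling.** In the idealized game, condition on the observations before round $t$, on the actions through round $t$, and on $|x_i(a_i)|\le\kappa$ for all $i<t$. The conditional law of $\theta$ is then $P_t$.

Each factor in (5) is a positive affine function of $\theta$ restricted to a slab, so it is log-concave. Since $(-\log q)''\ge1$, the function $-\log P_t-\frac{d'}2\|\cdot\|^2$ is convex. The variable $x_t(a_t)$ is centered under $P_t$, so its conditional probability of leaving $[-\kappa,\kappa]$ is at most
$$2\exp\Big(-\frac{d'\kappa^2}{4(\gamma/16)^2}\Big)=2d^{-64}.$$
By Markov's inequality, more than $10^4N$ of the $Z_t$ are nonzero with probability at most $10^{-4}$. The two games thus coincide through round $n$ except with probability $10^{-4}+2d^{-61}$. Since $0\le g\le3$, the real game satisfies $\mathbf E\,g(a_t)\ge1/900$.

Finally, $c_t$ is symmetric given $(\theta,a_t)$, so $\mathbf E\langle c_t,a_t-a^*\rangle=0$. The average regret is $\gtrsim\gamma n=dM\sqrt N$. ∎

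## Appendix D: Proof of Lemma 4

The choice of $\tau$ implies
$$\frac C\tau+\frac V{\tau^2}\le\frac{C+\sqrt d\,V}\tau\le\Gamma\le\Psi,\qquad d\sqrt{\tau C}=\max\{d^{3/4}\sqrt C,\Gamma\}\le\Psi.\tag{8}$$
The last inequality uses $d^{3/4}\sqrt C\le d^{1/4}\Gamma^{3/4}$.

Put $\rho=C/n$. For an admissible sequence $c$, let
$$z_j=\frac1n\sum_t\big(e^{\mathrm i\langle c_t,b_j\rangle/\tau}-1\big).$$
Then $|z_j|\le\rho/\tau\le\Gamma/n\le1/2$. On the disc of radius $1/2$, the function $z\mapsto\arg(1+z)$ is $2$-Lipschitz. In particular,
$$|\tau\arg(1+z_j)|\le2\rho,\qquad |\phi_j(c)|\le3\rho.\tag{9}$$

Define $F:\mathbb R^d\to\mathbb C^s\times\mathbb R^s\cong\mathbb R^{3s}$ by
$$F(x)=\Big(\big(\tau(e^{\mathrm i\langle x,b_j\rangle/\tau}-1)\big)_j,\ \big(\langle x,b_j\rangle\big)_j\Big).$$
The vector $\phi(c)$ is a $3$-Lipschitz function of $\frac1n\sum_tF(c_t)$. It therefore suffices to find a net for the set of these averages.

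We have $F(0)=0$ and $\|F(x)-F(x')\|^2\le2\sum_j\langle x-x',b_j\rangle^2$. For any radius $R$ and independent standard Gaussians $\xi_j$, the Sudakov–Fernique inequality gives
$$\mathrm{gw}(F(RB))\le\sqrt2R\;\mathbf E\Big\|\sum_j\xi_jb_j\Big\|\le R\sqrt{2s}.$$

Assign round $t$ to the smallest $i\ge0$ with $\|c_t\|\le2^i\rho$. Then $i\le\lceil\log_2n\rceil$, and at most a fraction $2^{1-i}$ of the rounds is assigned to $i$. Since $F(0)=0$,
$$\frac1n\sum_tF(c_t)\in\sum_{i=0}^{\lceil\log_2n\rceil}2^{1-i}\,\mathrm{conv}\,F(2^i\rho B).$$
As $n\le T$, this Minkowski sum has Gaussian width $O(L\rho\sqrt d)$.

Take a maximal $\epsilon$-separated subset of the set of averages, with $\epsilon$ a large constant times $L\rho\sqrt{d/k}$. By Sudakov's minoration, it has at most $e^k$ points. Its image in $\mathcal B$ is the required net. ∎

## Appendix E: Proof of Lemma 5

Write $\mu_j=\langle\ell^*,b_j\rangle$ and $\nu_j=\frac sn|\{t:j_t=j\}|$. Unless stated otherwise, we apply Bernstein's inequality with $x$ a large constant times $L$, so that all events below hold together with probability at least $1-T^{-2}$. Since $n\ge KLd$,
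$$|\nu_j-1|\lesssim\sqrt{dL/n}\quad\text{and}\quad|\nu_j-1|\le1/2\qquad\text{for all }j.\tag{10}$$

**Sample averages.** Let $X_t\in\mathbb C^s$ be a function of $f_t$ with $|X_{t,j}|\le2$ and $\sum_t\max_j\mathbf E_t|X_{t,j}|^2\le H$. Let $\hat X_j$ be the average of $X_{t,j}$ over the rounds with $j_t=j$, and let $\bar X=\frac1n\sum_t\mathbf E_tX_t$. We claim that
$$\|\hat X-\bar X\|\lesssim dL(1+\sqrt H)/n.\tag{11}$$

To see this, put $\tilde X_j=\nu_j\hat X_j$. The vector $\tilde X-\bar X$ is a sum of martingale differences of norm $O(d/n)$, with total conditional variance at most $s^2H/n^2$. Bernstein's inequality bounds its norm by the right side of (11). Moreover,
$$\hat X_j-\bar X_j=\frac{\tilde X_j-\bar X_j+(1-\nu_j)\bar X_j}{\nu_j},\qquad |\bar X_j|\le\sqrt{H/n}.$$
Together with (10), this proves the claim.

If $\Gamma\ge d\sqrt C$, apply (11) to $X_{t,j}=f_t(b_j)-\mu_j$. Since $\|c_t\|\le2$, we may take $H=2C+V$, which proves the lemma in this case. From now on, assume $\Gamma<d\sqrt C$. This implies $C<d^2$.

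**The circular mean.** Take $X_{t,j}=e^{\mathrm i(f_t(b_j)-\mu_j)/\tau}-1$. Call a sample for index $j$ *far* if $|y_t-\mu_j|>\tau/4$.

A far sample requires $\|c_t\|>\tau/8$ or $|\varepsilon_t(b_j)|>\tau/8$. By Chebyshev's inequality and (8), the conditional probabilities of drawing a far sample for index $j$ sum to at most
$$(8C/\tau+64V/\tau^2)/s\le64\Gamma/s.$$
Bernstein's inequality bounds the number of these samples by $O(\Gamma/s+L)=O(n/(Ks))$. For large $K$, they are at most one eighth of the samples for index $j$. The sample median is then within $\tau/4$ of $\mu_j$, and $|\hat X_j|\le1/4+2/8=1/2$. Consequently,
$$U_j=\mu_j+\tau\arg(1+\hat X_j).$$

Since $|X_{t,j}|\le\min\{2,\|c_t\|/\tau\}+|\varepsilon_t(b_j)|/\tau$, we can apply (11) with $H=4C/\tau+2V/\tau^2$. Because the noise is centered,
$$|\mathbf E_te^{\mathrm i\varepsilon_t(b_j)/\tau}-1|\le\sigma_t^2/(2\tau^2).$$
Thus $|\bar X_j-z_j|\le V/(2\tau^2n)$, where $z$ is defined as in Appendix D for the realized corruption $c$.

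Write $\phi=\phi(c)$ and $\eta=U-\bar\mu-\phi$. Then $\eta_j=\tau\arg(1+\hat X_j)-\tau\arg(1+z_j)$. By (8),
$$\|\eta\|\le2\tau\|\hat X-z\|\lesssim\frac{dL(\tau+\sqrt{\tau C+V})+\sqrt d\,V/\tau}{n}\lesssim\frac{L\Psi}n.\tag{12}$$

**Estimating the bias.** Define the martingale noise
$$\zeta_j=\frac sn\sum_{t:j_t=j}(y_t-\mu_j)-(\bar\mu_j-\mu_j).$$
Then
$$W_j=\phi_j-\zeta_j+\eta_j+(\nu_j-1)(U_j-\mu_j).$$
By (9), $|U_j-\mu_j|\le2\rho+|\eta_j|$. Using (10), (12) and $n\ge(dC)^{2/3}$, we obtain
$$\|W+\zeta-\phi\|\lesssim\|\eta\|+\sqrt L\,dC/n^{3/2}\lesssim L\Psi/n.\tag{13}$$

Fix $D\in\mathcal N-\mathcal N$. Its coordinates are at most $6\rho$ in absolute value. Hence $\langle D,\zeta\rangle$ is a sum of martingale differences of size $O(dC/n^2)$, with total conditional variance at most $s\|D\|^2(2C+V)/n^2$. Apply Bernstein's inequality with $x$ of order $k+L$ and take a union bound. For all such $D$,
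$$|\langle D,\zeta\rangle|\lesssim\lambda\|D\|+\lambda^2,\qquad \lambda=\sqrt{d(C+V)kL}/n.$$

Let $\phi^0\in\mathcal N$ be closest to $\phi$, and take $D=\hat\phi-\phi^0$. The definition of $\hat\phi$ gives
$$\|D\|^2\le2\langle D,W-\phi^0\rangle\le2\|D\|\,\|W+\zeta-\phi^0\|+2|\langle D,\zeta\rangle|.$$
It follows that $\|D\|\lesssim\|W+\zeta-\phi^0\|+\lambda$.

Finally, $\hat\mu-\bar\mu=\eta+(\phi-\phi^0)-D$. Combining (12), (13) and Lemma 4 yields
$$n\|\hat\mu-\bar\mu\|\lesssim L\left(\Psi+C\sqrt{d/k}+\sqrt{d(C+V)k}\right).$$
For $k=\sqrt C\le d$, the last two terms are $O(\sqrt d\,C^{3/4}+d\sqrt V)$. Since $C\le d^2$, we have $\sqrt d\,C^{3/4}\le(dC)^{2/3}\le\Psi$. ∎

## Appendix F: Proof of Theorem 4

**Bias from clipping.** Condition on the past and on $f_t$. The function $h=f_t-\langle m_t,\cdot\rangle$ is affine, and $|h|\le2$ on $\mathcal A$.

For a Lipschitz function $F$, the divergence theorem gives $d\,\mathbf E[F(u)u]=\mathbf E\nabla F(z)$, where $u$ is uniform on the unit sphere and $z$ is uniform on $B$. Applying this to $F(z)=[h(x_t+H_t^{-1/2}z)]_{\tau_t}$ yields
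$$\mathbf E\hat\ell_t=\nabla f_t-p_t\nabla h,\qquad p_t=\Pr\big[|h(x_t+H_t^{-1/2}z)|>\tau_t\big].$$
For $x^*$ as in (3), it follows that
$$\mathbf E f_t(a_t)-f_t(x^*)\le\mathbf E\langle\hat\ell_t,x_t-x^*\rangle+4p_t.$$

The Huber function $y\mapsto2y[y]_{\tau_t}-[y]_{\tau_t}^2$ is nonnegative and convex, and it is at least $\tau_t^2$ when $|y|>\tau_t$. The mean of a convex function over the ball is at most its mean over the sphere. Hence
$$p_t\le2\,\mathbf E[\delta_t\bar\delta_t]/\tau_t^2=2d^2\,\mathbf E[\delta_t\bar\delta_t]/\beta_t.$$

**Regret in terms of $G_T$.** We have $\|H_t^{-1/2}(\hat\ell_t-m_t)\|=d|\bar\delta_t|\le2d\le\beta_t/3$ and $\bar\delta_t^2\le\delta_t\bar\delta_t\le4$. Therefore (3) gives
$$R_T\le2+\mathbf E\Big[10\sum_t\frac{d^2\delta_t\bar\delta_t}{\beta_t}+\beta_{T+1}\vartheta\log T\Big].$$
The definition of $\beta_t$ implies $d^2/\beta_t\le A/\sqrt{G_t}$. Also, $\sum_t(G_t-G_{t-1})/\sqrt{G_t}\le2\sqrt{G_T}$. With $G=\mathbf EG_T$, Jensen's inequality yields
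$$R_T\lesssim A\sqrt G+d\vartheta\log T.\tag{14}$$

**Bounding $G$.** The update of $m_t$ satisfies
$$\|m_{t+1}-\ell^*\|^2\le\|m_t-\ell^*\|^2-2\bar\delta_t\big(\delta_t-\langle c_t,a_t\rangle-\varepsilon_t(a_t)\big)+\bar\delta_t^2.$$
Summing over $t$ gives
$$G_T\le1+2\sum_t|\bar\delta_t|\big(\|c_t\|+|\varepsilon_t(a_t)|\big).$$
Applying $2|\bar\delta_t|y\le\delta_t\bar\delta_t/4+4y^2$ to both terms shows that $G\lesssim1+V+C$. With (14), this proves the bound involving $A\sqrt C$.

Alternatively, use $|\bar\delta_t|\le\tau_{T+1}$ for the corruption term. Since $\tau_{T+1}^2=6/d+\sqrt{G_T}/A$, Jensen's inequality gives
$$G\lesssim1+V+C/\sqrt d+CG^{1/4}/\sqrt A.$$
Hence $G\lesssim1+V+C/\sqrt d+(C^2/A)^{2/3}$. Substituting into (14) proves the bound involving $(AC)^{2/3}$, because
$$A\sqrt C\,d^{-1/4}=\big((AC)^{2/3}\big)^{3/4}(d\vartheta\log T)^{1/4}\le(AC)^{2/3}+d\vartheta\log T.\qquad∎$$
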